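\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}
\title[Long Coin-Tossing Patterns]{The Entropy and Complexity of Long Coin-Tossing Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized coin-tossing process orders a sequence of objects by tossing a coin with success probability $p$ whenever transitivity leaves a comparison open. We ask how many coins are actually tossed. The coin for two objects at lag $k$ is needed with probability $\Cat_k\,(p(1-p))^{k-1}$, where $\Cat_k$ is the $k$th Catalan number. This yields the permutation entropy for every pattern length. Although no pattern is forbidden, the entropy grows only linearly. Its rate is exactly four bits per observation for a fair coin, and it has a corner there as a function of $p$. We also diagonalize the standardized long-run covariance matrix for every pattern length, determine when the entropy--complexity pair has a singular limit law, and show that its asymptotic correlation tends to $+1$ for long patterns. Finally, we prove that the process is the order of a random bijection of the integers with stationary increments, and we compute the increment distribution.
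\end{abstract}
\maketitle

\section{Introduction}

Since \citet{BP} introduced ordinal patterns (OPs), it has become common to describe a time series by the entropy of its OP distribution, often together with the statistical complexity of \citet{Rosso}. Interpreting this pair requires reference models for which it can be computed. Apart from i.i.d.\ sequences, such computations are usually limited to very short OPs. \citet{Bandt} proposed a reference model that has no numerical values at all. Each new object is compared with its predecessors, beginning with the most recent one, and a fair coin decides whenever transitivity does not. \citet{SW} allowed the coin to be biased and called the result the generalized coin-tossing (GCT) process. They derived the joint limit law of sample entropy and complexity, evaluated it for GCT patterns of length $m\le3$, and suggested longer OPs as a research topic. For $m=3$, they found that the fair coin and the Gaussian random walk have the same entropy--complexity pair, with the same asymptotic covariance matrix. In their numerical examples, the two statistics are perfectly or almost perfectly negatively correlated.

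\smallskip
The definition suggests a question that, to our knowledge, has not been studied: \emph{how many coins does the GCT process actually toss?} The answer determines the permutation entropy, because each toss contributes the entropy of one coin. The number of tosses behind a given OP is its degree in the Hasse diagram of the Bruhat order. By \citet{AR}, it can be as large as $\lfloor m^2/4\rfloor+m-2$, and its average over all OPs is $2m\log m+O(m)$. We show that the GCT process needs far fewer. The mean number of tosses per object converges to
\[
\frac{1}{\max(p,1-p)^2}\ \le\ 4,
\]
and there is an exact formula for every $m$. As a consequence, long OPs behave very differently from those of length~3. The fair coin moves to the point $(0,0)$ of the entropy--complexity plane, whereas the Gaussian random walk moves to $(\frac12,\frac12)$. Our main tool is that the OP distribution does not change if time and rank are interchanged. The same symmetry shows that the abstract objects can be replaced by integers, in such a way that every integer occurs once and the increments are stationary. Bandt had named the coin-tossing order as a candidate for an order-stationary process without stationary increments \citep[Section~II\,C]{Bandt}.

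\smallskip
The paper proceeds as follows. Section~\ref{sec:model} defines the model and gives the probability that a given coin is tossed. In Section~\ref{sec:cov}, we compute and diagonalize the long-run covariance matrix of the OP frequencies. Section~\ref{sec:HC} treats the entropy--complexity pair and its fluctuations, and Section~\ref{sec:rep} the representation as a numerical time series. Applications to model checking and to delayed OPs follow in Section~\ref{sec:app}, and Section~\ref{sec:con} lists some open questions. Appendix~\ref{app:records} provides a generating function that is used repeatedly, and Appendix~\ref{app:proofs} contains the proofs.

\section{OP Distribution of the GCT Process}\label{sec:model}

Throughout, $p\in(0,1)$ and $q=1-p$, and $[a,b]$ denotes an interval of integers. The OP of $n$ distinct objects is the permutation $\pi\in S_n$ in which $\pi(t)$ is the rank of the $t$th object.

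\begin{definition}\label{def:gct}
Let $c_{ij}$, for integers $i<j$, be independent signs with $\bbp(c_{ij}=+)=p$. The \emph{GCT process} is the total order on objects $(X_t)_{t\in\bbz}$ defined by the following recursion on $j-i$. Suppose that the orders on $[i,j-1]$ and $[i+1,j]$ are known. If there is a $k$ with $i<k<j$ and either $X_i<X_k<X_j$ or $X_i>X_k>X_j$, then $X_i$ and $X_j$ are ordered by transitivity. Otherwise, the pair $(i,j)$ is called \emph{tossed}, and $X_i<X_j$ holds if and only if $c_{ij}=+$.
\end{definition}

A pair is tossed exactly if $X_i$ and $X_j$ fall into the same gap of the ordered objects $X_{i+1},\dots,X_{j-1}$, so both outcomes give a total order. The definition agrees with the sequential description in the introduction. Indeed, when $X_j$ is compared with $X_i$, any chain of known relations from $X_j$ to $X_i$ must first pass through some $X_k$ with $i<k<j$.

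Whether a pair is tossed can be read off from the OP. For $\pi\in S_n$, let $a(\pi)$ and $d(\pi)$ count the tossed pairs $i<j$ with $\pi(i)<\pi(j)$ and $\pi(i)>\pi(j)$, respectively. We write $R_n$ for the OP of $(X_1,\dots,X_n)$ and put $P(\pi)=\bbp(R_n=\pi)$. Let $\cf_I$ be the $\sigma$-field generated by the order on an interval $I$. It is trivial if $|I|\le1$.

\begin{lemma}\label{lem:basic}
\textup{(a)} We have $P(\pi)=p^{a(\pi)}q^{d(\pi)}$. This probability is unchanged if $\pi$ is replaced by its inverse $\pi^{-1}$ or by its half-turn $t\mapsto n+1-\pi(n+1-t)$. Reversing all inequalities interchanges $p$ and $q$.

\textup{(b)} For finite intervals $I$ and $J$, the $\sigma$-fields $\cf_I$ and $\cf_J$ are conditionally independent given $\cf_{I\cap J}$.
\end{lemma}

The proof is in Appendix~\ref{pf:basic}. The lemma is a routine extension of known facts. For $p=\frac12$, the product formula, the resulting link between entropy and the mean number of tosses, and the independence of past and future OPs are due to \citet{Bandt}. The invariance of Bruhat degrees under inversion appears in \citet[Corollary~1.3]{AR}. Our first result uses this invariance twice. Let $\Cat_k=\frac1{k+1}\binom{2k}{k}$.

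\begin{theorem}\label{thm:catalan}
For $k\ge1$, the pair $(t,t+k)$ is tossed with probability
\[
v_k=\Cat_k\,(pq)^{k-1},\qquad\text{and}\qquad \sum_{k=1}^\infty v_k=\frac1{\max(p,q)^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:catalan}. For example, the OPs with $\pi(4)=\pi(1)+1$ are $1342$, $1432$, $3124$, $3214$, $2143$ and $2413$. Their probabilities add up to $4p^3q^2+p^4q^2+p^3q^3=p\cdot5p^2q^2=p\,v_3$. By Theorem~\ref{thm:catalan}, finitely many tosses suffice to compare a new object with the entire infinite past.

\section{Long-run Covariance Matrix for Arbitrary OP Length}\label{sec:cov}

Fix $m\ge2$, let $\Pi_t$ be the OP of $(X_t,\dots,X_{t+m-1})$, and put $\bfp=(P(\pi))_{\pi\in S_m}$. Let $\hat\bfp$ be the vector of relative frequencies among $\Pi_1,\dots,\Pi_n$. As the OP series is stationary and $(m-2)$-dependent,
\[
\sqrt n\,(\hat\bfp-\bfp)\xrightarrow{d}N(\mathbf 0,\Sigma),\qquad
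f^\top\Sigma g=\sum_{t\in\bbz}\operatorname{Cov}\big(f(\Pi_1),g(\Pi_t)\big)
\]
for $f,g:S_m\to\mathbb R$, see \citet[Theorem~2.5]{SW}. Their Proposition~3.2 gives $\Sigma$ for $m=3$. The corresponding matrices for i.i.d.\ sequences and symmetric random walks can be found in \citet{Weiss} and \citet{SH}. We write $\head_k\pi$ and $\tail_k\pi$ for the OPs of the first and the last $k$ entries of $\pi$, and we put
\[
\nu_k=k!-2\,(k-1)!+(k-2)!,\qquad k\ge2.
\]

\begin{theorem}\label{thm:cov}
For every $m\ge2$, the OP series is a Markov chain, and
\begin{align*}
\frac{\Sigma_{\pi\pi'}}{P(\pi)P(\pi')}={}&\frac{\ind{\pi=\pi'}}{P(\pi)}-(2m-3)\\
&+\sum_{k=2}^{m-1}\left(\frac{\ind{\tail_k\pi=\head_k\pi'}}{P(\head_k\pi')}+\frac{\ind{\tail_k\pi'=\head_k\pi}}{P(\head_k\pi)}\right).
\end{align*}
The non-zero eigenvalues of $\operatorname{diag}(\bfp)^{-1}\Sigma$ do not depend on $p$. They are the integers $m-k+1$ with multiplicities $\nu_k$, for $k=2,\dots,m$. In particular, $\Sigma$ has rank $m!-(m-1)!$.
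\end{theorem}

The proof is in Appendix~\ref{pf:cov}. It uses an orthogonal decomposition in the spirit of \citet{Hoeffding}, indexed by intervals. Integer spectra of this kind are classical for overlapping words of independent letters \citep{Good,Billingsley}.

\section{Limit Theorems for the Entropy and Complexity of Long OPs}\label{sec:HC}

Let $H$ denote the Shannon entropy and $\bfu$ the uniform distribution on $S_m$. The disequilibrium and the complexity are
\[
D(\bfp)=H\Big(\frac{\bfp+\bfu}2\Big)-\frac{H(\bfp)+H(\bfu)}2,\qquad
C(\bfp)=\frac{D(\bfp)}{D_{\max}}\cdot\frac{H(\bfp)}{\log m!},
\]
where $D_{\max}\le\log2$ is the maximum of $D$. We write $H_m,D_m,C_m$ for the values at the true OP distribution of length $m$, and $h(p)=-p\log p-q\log q$. Constants in asymptotic statements may depend on $p$.

\subsection{Position in the Entropy--Complexity Plane}

\begin{theorem}\label{thm:entropy}
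The permutation entropy of the GCT process satisfies
\begin{equation}\label{eq:H}
H_m=h(p)\sum_{k=1}^{m-1}(m-k)\Cat_k\,(pq)^{k-1},\qquad
\lim_{m\to\infty}\frac{H_m}m=\frac{h(p)}{\max(p,q)^2}.
\end{equation}
For $p=\frac12$,
\[
\frac{H_m}{\log2}=4m+8-8(2m+1)\binom{2m}m4^{-m}=4m-16\sqrt{m/\pi}+8+O(m^{-1/2}).
\]
For every $p$, there is a $c>0$ such that $C_m=\big(1-O(e^{-cm})\big)H_m/\log m!$.
\end{theorem}

The proof is in Appendix~\ref{pf:entropy}. Each $H_m$ is an analytic function of $p$, but the rate in \eqref{eq:H} is not differentiable at $p=\frac12$, where its one-sided slopes are $\pm16\log2$. Linear growth of $H_m$ is familiar from piecewise monotone interval maps \citep{BKP}, for which most long OPs are forbidden. Here, every OP has positive probability.

The pair $(H_m/\log m!,\,C_m)$ thus approaches the origin along the diagonal. For comparison, we record what happens to the model that shares its pair with the fair coin at $m=3$. The proof is in Appendix~\ref{pf:rw}.

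\begin{proposition}\label{prop:rw}
For the random walk with standard normal steps, we have $H_m=\frac12m\log m+O(m)$ and $(H_m/\log m!,\,C_m)\to(\frac12,\frac12)$.
\end{proposition}

\subsection{Joint Fluctuations}

For fixed $m$, the Delta method shows that the centered pair $\big(H(\hat\bfp)/\log m!,\,C(\hat\bfp)\big)$, scaled by $\sqrt n$, is asymptotically normal \citep[Theorem~4.5]{SW}. As there, we denote its limiting covariance matrix by $\Sigma^{(3)}$. Silbernagel and Wei\ss{} showed that it is singular for $m=2$. For the GCT process with $m=3$, they found it to be singular at $p=\frac12$ and invertible at $p=\frac14$, with a correlation of about $-0.983$.

\begin{theorem}\label{thm:joint}
Consider the GCT process.

\textup{(a)} The matrix $\Sigma^{(3)}$ is singular if and only if $m=2$ or $(m,p)=(3,\frac12)$.

\textup{(b)} For every $p$, the correlation coefficient of $\Sigma^{(3)}$ tends to $+1$ exponentially fast as $m\to\infty$.
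\end{theorem}

The proof is in Appendix~\ref{pf:joint}. Note that in part~(b), the sample size tends to infinity before the OP length does.

\section{Representation as a Numerical Time Series}\label{sec:rep}

The GCT process serves in \citet{SW} as the example of an OP series for which no underlying numerical process is specified. We now show that there is a canonical one. Put
\begin{equation}\label{eq:theta}
\theta(z)=\frac{1-\sqrt{1-4pqz}}2,\qquad \mu=\theta(1)=\min(p,q).
\end{equation}

\begin{theorem}\label{thm:rep}
\textup{(a)} Almost surely, there is a unique bijection $t\mapsto Y_t$ of $\bbz$ with $Y_0=0$ such that $Y_s<Y_t$ if and only if $X_s<X_t$. Its increments are stationary and ergodic, and the inverse bijection has the same distribution as $Y$.

\textup{(b)} The increment $\Delta=Y_1-Y_0$ is positive with probability $p$, and
\begin{equation}\label{eq:step}
\bbe\big[w^{|\Delta|}\,\big|\,\Delta>0\big]=w\left(\frac1{1-\theta(w)}-\frac{\mu}{1-q\mu-p\,\theta(w)}\right)^2,\qquad 0\le w\le1.
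\end{equation}
Given $\Delta<0$, the same holds with $p$ and $q$ interchanged. For $p\ne\frac12$, the tails of $\Delta$ decay exponentially. For $p=\frac12$,
\[
\bbe\,w^{|\Delta|}=\frac{4w}{(1+\sqrt{1-w})^2\,(2+\sqrt{1-w})^2},\qquad \bbp(|\Delta|>k)\sim\frac3{\sqrt{\pi k}}.
\]

\textup{(c)} No stationary real-valued process has the GCT order. For $p=\frac12$, no process with stationary and integrable increments has it either.
\end{theorem}

The proof is in Appendix~\ref{pf:rep}. Adding i.i.d.\ uniform noise on $(0,1)$ to $Y$ preserves the order, so there is also a continuously distributed representation with stationary increments. Hence the coin-tossing order is not an example of the kind that \citet{Bandt} asked for, although by part~(c) it becomes one if the increments must have a mean.

The closest earlier result is that of \citet{GO} on the Mallows order, also see \citet{PT} for regenerative permutations. A biased Mallows order is isomorphic to $\bbz$ and gives an inversion-invariant random bijection. Without bias, however, it becomes the dense order of an i.i.d.\ sequence. The GCT order remains isomorphic to $\bbz$ even for the fair coin, which has no trend.

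\section{Applications}\label{sec:app}

\subsection{Testing the GCT Model}

Let $T_m=n\sum_{\pi\in S_m}(\hat p_\pi-P(\pi))^2/P(\pi)$ be Pearson's statistic for a specified value of $p$. Let $T_{m-1}$ be the same statistic computed from $\head_{m-1}\Pi_1,\dots,\head_{m-1}\Pi_n$.

\begin{corollary}\label{cor:test}
Under the GCT model, as $n\to\infty$,
\[
T_m\xrightarrow{d}\sum_{k=2}^m(m-k+1)\,\chi^2_{\nu_k},\qquad T_m-T_{m-1}\xrightarrow{d}\chi^2_{m!-(m-1)!},
\]
where the summands are independent.
\end{corollary}

The proof is in Appendix~\ref{pf:test}. Thus the differencing device of \citet{Good} carries over to OPs, and the model can be checked for any $m$ and $p$ with ordinary $\chi^2$ quantiles.

\subsection{OPs with a Delay}

In practice, OPs are often formed from objects that are $t$ time steps apart. Their comparison follows a majority rule.

\begin{proposition}\label{prop:delay}
For $t\ge1$, $M_t:=\bbp(X_0<X_t)$ equals the probability of at least $t$ successes in $2t-1$ independent trials with success probability $p$.
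\end{proposition}

The proof is in Appendix~\ref{pf:delay}. By Lemma~\ref{lem:basic}, the triple $(X_0,X_t,X_{2t})$ therefore has the OP $123$ with probability $M_t^2$, and each of $132$ and $213$ with probability $(M_{2t}-M_t^2)/2$. The other three probabilities follow by interchanging $p$ and $q$. This gives the entropy--complexity pair for $m=3$ at every delay.

\section{Conclusions}\label{sec:con}

We asked how many coins the GCT process tosses and obtained an exact answer in terms of Catalan numbers. It gives the permutation entropy for all OP lengths, and we also obtained the long-run covariance matrix for all lengths. Two features of $m=3$, the resemblance to a random walk and the negative correlation of entropy and complexity, disappear for long OPs. Moreover, the GCT process is the order of an integer-valued time series with stationary increments.

\smallskip
Several questions remain open. First, we have determined only the mean number of tosses in a window, and it would be useful to know its variance and limit law, especially for the fair coin. Second, the R\'enyi permutation entropy equals $\log m!$ at order $0$ and grows linearly at order $1$. We do not know at which order linear growth sets in. Third, one may look for a coin-tossing order on $\bbz^2$ that could serve as a solvable model for spatial OPs.

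\begin{thebibliography}{99}
\bibitem[Adin and Roichman(2006)]{AR} Adin, R.M. and Roichman, Y. (2006). On degrees in the Hasse diagram of the strong Bruhat order. \emph{S\'em. Lothar. Combin.} 53. arXiv:math/0505020.
\bibitem[Atkinson(1976)]{Atkinson} Atkinson, G. (1976). Recurrence of co-cycles and random walks. \emph{J. London Math. Soc.} (2) 13, 486--488.
\bibitem[Bandt(2023)]{Bandt} Bandt, C. (2023). Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386.
\bibitem[Bandt et~al.(2002)]{BKP} Bandt, C., Keller, G. and Pompe, B. (2002). Entropy of interval maps via permutations. \emph{Nonlinearity} 15, 1595--1602.
\bibitem[Bandt and Pompe(2002)]{BP} Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102.
\bibitem[Billingsley(1956)]{Billingsley} Billingsley, P. (1956). Asymptotic distributions of two goodness of fit criteria. \emph{Ann. Math. Statist.} 27, 1123--1129.
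\bibitem[de~Sousa and Hlinka(2022)]{SH} de Sousa, A.M.Y.R. and Hlinka, J. (2022). Assessing serial dependence in ordinal patterns processes using chi-squared tests with application to EEG data analysis. \emph{Chaos} 32, 073126.
\bibitem[Feller(1971)]{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\bibitem[Gnedin and Olshanski(2012)]{GO} Gnedin, A. and Olshanski, G. (2012). The two-sided infinite extension of the Mallows model for random permutations. \emph{Adv. Appl. Math.} 48, 615--639.
\bibitem[Good(1953)]{Good} Good, I.J. (1953). The serial test for sampling numbers and other tests for randomness. \emph{Proc. Cambridge Philos. Soc.} 49, 276--284.
\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Pitman and Tang(2019)]{PT} Pitman, J. and Tang, W. (2019). Regenerative random permutations of integers. \emph{Ann. Probab.} 47, 1378--1416.
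\bibitem[Rosso et~al.(2007)]{Rosso} Rosso, O.A., Larrondo, H.A., Martin, M.T., Plastino, A. and Fuentes, M.A. (2007). Distinguishing noise from chaos. \emph{Phys. Rev. Lett.} 99, 154102.
\bibitem[Silbernagel and Wei\ss(2025)]{SW} Silbernagel, A. and Wei\ss, C.H. (2025). The joint asymptotic distribution of entropy and complexity. arXiv:2507.17625.
\bibitem[Wei\ss(2022)]{Weiss} Wei\ss, C.H. (2022). Non-parametric tests for serial dependence in time series based on asymptotic implementations of ordinal-pattern statistics. \emph{Chaos} 32, 093107.
\end{thebibliography}

\appendix

\section{Record Minima and Their Generating Function}\label{app:records}

We split an OP at its minimum, as in the fluctuation theory of random walks \citep[Chapter~XII]{Feller}. For an OP $\tau$ of length $|\tau|\ge0$, let $\ell(\tau)$ count the entries that are smaller than all earlier ones, and $r(\tau)$ those that are smaller than all later ones.

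A new smallest object placed in front of $\tau$ forms a tossed pair with exactly the $\ell(\tau)$ entries of the first kind. One placed behind $\tau$ does so with exactly the $r(\tau)$ entries of the second kind. If both are added, they also form a tossed pair with each other. By Lemma~\ref{lem:basic}(a), the three resulting OPs have the probabilities
\begin{equation}\label{eq:attach}
P(\tau)\,p^{\ell(\tau)},\qquad P(\tau)\,q^{r(\tau)},\qquad P(\tau)\,p^{\ell(\tau)+1}q^{r(\tau)},
\end{equation}
where in the third case the first object is taken to be the smaller of the two. For real $0\le x,y\le1$ and $0\le z<1$, define
\[
G_z(x,y)=\sum_\tau P(\tau)\,x^{\ell(\tau)}y^{r(\tau)}z^{|\tau|},
\]
where the empty OP contributes $1$.

\begin{lemma}\label{lem:G}
With $\theta=\theta(z)$ from \eqref{eq:theta},
\begin{gather}
G_z(x,y)=1+zxy\,G_z(x,q)\,G_z(p,y),\qquad G_z(p,q)=\sum_{j\ge0}\Cat_j\,(pqz)^j,\label{eq:G1}\\
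G_z(x,q)=\frac1{1-x\theta/p},\quad G_z(p,y)=\frac1{1-y\theta/q},\quad G_z(1,q)\,G_z(p,1)=\frac1{1-z}.\label{eq:G2}
\end{gather}
\end{lemma}

\begin{proof}
Consider the event that $X_i$ is the minimum of $X_1,\dots,X_n$ and that the objects before and after it have the OPs $\lambda$ and $\lambda'$. As $\cf_{[1,i]}$ and $\cf_{[i,n]}$ are independent, \eqref{eq:attach} shows that its probability is $P(\lambda)q^{r(\lambda)}P(\lambda')p^{\ell(\lambda')}$. On this event, $\ell(R_n)=\ell(\lambda)+1$ and $r(R_n)=r(\lambda')+1$. Summation gives the first identity in \eqref{eq:G1}.

Hence $A=G_z(p,q)$ satisfies $A=1+pqzA^2$, so $A$ is the Catalan series and $pqzA=\theta$. Setting $y=q$ or $x=p$ gives linear equations for $G_z(x,q)$ and $G_z(p,y)$, with the stated solutions. The last identity follows from $G_z(1,1)=1/(1-z)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}
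By induction on the length of subintervals, $R_n=\pi$ holds if and only if $c_{ij}$ is the sign of $\pi(j)-\pi(i)$ for every pair that is tossed in $\pi$. This gives the product formula. A pair is tossed if and only if the open axis-parallel rectangle with corners $(i,\pi(i))$ and $(j,\pi(j))$ contains no point of the graph of $\pi$. All symmetries of the square preserve this property. Reflection in the diagonal and the half-turn map increasing pairs to increasing pairs, while reversing the ranks interchanges increasing and decreasing pairs. This proves (a).

Part (b) is trivial if one interval contains the other. Otherwise, the recursion in Definition~\ref{def:gct} expresses the order on $J$ as a function of the order on $I\cap J$ and of the coins $c_{ij}$ with $\{i,j\}\subset J$ and $\{i,j\}\not\subset I$. These coins are independent of $\cf_I$. Hence the conditional distribution of the order on $J$, given $\cf_I$, is $\cf_{I\cap J}$-measurable. \qed

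\subsection{Proof of Theorem~\ref{thm:catalan}}\label{pf:catalan}
Let $b_j=\Cat_j\,(pq)^j$. By \eqref{eq:attach} and \eqref{eq:G1},
\[
\bbp\big(R_{j+2}(1)=1,\ R_{j+2}(j+2)=2\big)=\sum_{\tau\in S_j}P(\tau)\,p^{\ell(\tau)+1}q^{r(\tau)}=p\,b_j.
\]
Inversion turns this event into $\{R_{j+2}(1)=1,\ R_{j+2}(2)=j+2\}$. So, given $X_i<X_{i+1}$, the next $j$ objects all lie between $X_i$ and $X_{i+1}$ with probability $b_j$. By the half-turn symmetry, the same holds for the $j$ preceding objects. By Lemma~\ref{lem:basic}(b), events of these two kinds are conditionally independent given $X_i<X_{i+1}$. Therefore,
\[
\bbp\big(R_{k+1}(i)=1,\ R_{k+1}(i+1)=k+1\big)=p\,b_{i-1}b_{k-i},\qquad 1\le i\le k.
\]
Summing over $i$ gives the probability that $R_{k+1}^{-1}(k+1)=R_{k+1}^{-1}(1)+1$. A second inversion and the Catalan recursion yield
\[
\bbp\big(R_{k+1}(k+1)=R_{k+1}(1)+1\big)=p\sum_{i=1}^kb_{i-1}b_{k-i}=p\,\Cat_k\,(pq)^{k-1}.
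\]
The event on the left says that $(1,k+1)$ is tossed and $c_{1,k+1}=+$. Whether a pair is tossed does not depend on its own coin, so the left side equals $p\,v_k$. Finally, $\sum_kv_k=(\sum_jb_j)^2=(1-\mu)^{-2}$, by letting $z\uparrow1$ in $G_z(p,q)=1/(1-\theta)$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}\label{pf:cov}
By Lemma~\ref{lem:basic}(b), $\Pi_{t+1}$ is conditionally independent of $(\Pi_s)_{s\le t}$ given $\tail_{m-1}\Pi_t$. This is the Markov property. For two windows that share $k\ge2$ objects, the same lemma gives
\[
\bbp(\Pi_1=\pi,\ \Pi_{m-k+1}=\pi')=\frac{P(\pi)P(\pi')}{P(\head_k\pi')}\,\ind{\tail_k\pi=\head_k\pi'}.
\]
Windows that share at most one object are independent. Summing the covariances proves the formula for $\Sigma$.

Let $E_I$ be the conditional expectation given $\cf_I$, regarded as an orthogonal projection in $L^2$. It has rank $|I|!$, because all OPs have positive probability. Lemma~\ref{lem:basic}(b) says that $E_IE_J=E_{I\cap J}$. For $I=[a,b]$ with $a<b$, put
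\[
Q_I=(E_I-E_{[a+1,b]})(E_I-E_{[a,b-1]})=E_I-E_{[a+1,b]}-E_{[a,b-1]}+E_{[a+1,b-1]}.
\]
As a product of commuting orthogonal projections, $Q_I$ is an orthogonal projection. Taking the trace shows that its rank is $\nu_{|I|}$. If $I\not\subset J$, then $J$ misses an endpoint of $I$, so $E_JQ_I=0$ and hence $Q_JQ_I=0$. Thus the $Q_I$ have mutually orthogonal ranges. By telescoping, $\sum_{I\subset[1,m]}Q_I=E_{[1,m]}-\bbe$.

Let $W_k$ be the range of $Q_{[1,k]}$, and let $U$ be the unitary operator that shifts time by one step. Every $f:S_m\to\mathbb R$ has a unique orthogonal expansion
\begin{equation}\label{eq:expand}
f(\Pi_1)=\bbe f(\Pi_1)+\sum_{k=2}^m\sum_{s=0}^{m-k}U^sf_{k,s},\qquad f_{k,s}\in W_k,
\end{equation}
and every choice of the $f_{k,s}$ occurs. The variables $U^sf_{k,s}$ and $U^{t+s'}f_{k',s'}$ are orthogonal unless $k=k'$ and $t=s-s'$. Summing over $t$, we obtain
\begin{equation}\label{eq:form}
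\|f\|_\Sigma^2:=f^\top\Sigma f=\sum_{k=2}^m\bbe\Big(\sum_{s=0}^{m-k}f_{k,s}\Big)^2.
\end{equation}
On the other hand, $f^\top\operatorname{diag}(\bfp)f=(\bbe f(\Pi_1))^2+\sum_{k,s}\bbe f_{k,s}^2$. Hence $\operatorname{diag}(\bfp)^{-1}\Sigma$ annihilates constants and acts on $(f_{k,0},\dots,f_{k,m-k})$ as the all-ones matrix of size $m-k+1$. That matrix has the single non-zero eigenvalue $m-k+1$, and $\dim W_k=\nu_k$. The rank of $\Sigma$ is $\sum_{k=2}^m\nu_k=m!-(m-1)!$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{pf:entropy}
The mean number of tossed pairs in $[1,m]$ is $N_m=\sum_{k<m}(m-k)v_k$. Since a coin is independent of whether it is tossed, $\bbe\,a(R_m)=pN_m$ and $\bbe\,d(R_m)=qN_m$. So $H_m=-\bbe\log P(R_m)=h(p)N_m$, and \eqref{eq:H} follows from Theorem~\ref{thm:catalan}.

For $p=\frac12$, let $\beta_k=\binom{2k}k4^{-k}$. Then $v_k=8(\beta_k-\beta_{k+1})$, so $\sum_{k<j}v_k=4-8\beta_j$. Now sum over $j=1,\dots,m$, use $\sum_{j=0}^m\beta_j=(2m+1)\beta_m$, and apply Stirling's formula.

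For the complexity, let $\rho_m=\sum_{\pi\in S_m}\sqrt{P(\pi)/m!}$. By the Cauchy--Schwarz inequality, such a sum can only grow if outcomes are merged under both distributions. Retain only the OPs of $\lfloor m/3\rfloor$ disjoint consecutive triples. They are independent under both $\bfp$ and $\bfu$, so
\begin{equation}\label{eq:rho}
\rho_m\le\rho_3^{\lfloor m/3\rfloor}.
\end{equation}
Here $\rho_3<1$, because $P(123)+P(321)\ge\frac12$ rules out the uniform distribution. Using $\log(1+x)\le\sqrt x$, we get
\[
\log2-D_m=\frac12\sum_{\pi\in S_m}\left(P(\pi)\log\Big(1+\frac1{m!\,P(\pi)}\Big)+\frac{\log\big(1+m!\,P(\pi)\big)}{m!}\right)\le\rho_m.
\]
As $D_m\le D_{\max}\le\log2$, it follows that $1-\rho_m/\log2\le D_m/D_{\max}\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:rw}}\label{pf:rw}
Start the walk at $Z_0=0$. Put $k_t=\lfloor Z_t\rfloor$, $\delta_t=k_t-k_{t-1}$, and $L_x=\#\{t\in[1,m]:k_t=x\}$. The means $\bbe|\delta_t|$ are bounded, so $(k_1,\dots,k_m)$ has entropy $O(m)$.

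Given this vector, there are $\prod_xL_x!$ possible OPs, and each corresponds to a set of fractional parts of volume $1/\prod_xL_x!$. The conditional density of the fractional parts on the unit cube is proportional to a product of $m$ normal densities. The logarithm of the $t$th factor varies by at most $2|\delta_t|+1$, so the density is at most $\exp\sum_t(2|\delta_t|+1)$. These facts bound the entropy from above and from below, and give
\[
H_m=\bbe\sum_x\log L_x!+O(m)=\bbe\sum_{t=1}^m\log L_{k_t}+O(m).
\]
We have $\bbe L_{k_t}\le\sum_{s=1}^m\bbp(|Z_s-Z_t|<1)=O(\sqrt m)$. Conversely, convexity gives $\sum_t\log L_{k_t}\ge m\log(m/B)$, where the number $B$ of occupied cells has mean $O(\sqrt m)$. Jensen's inequality, applied to both bounds, yields $H_m=\frac12m\log m+O(m)$. The proof of \eqref{eq:rho} also applies to the random walk, so $D_m/D_{\max}\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}\label{pf:joint}
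Up to additive constants, which $\Sigma$ annihilates, the gradients of $H$ and $D$ at $\bfp$ are
\[
f=-\log P,\qquad g=-\tfrac12\log\big(1+1/(m!\,P)\big).
\]
So $\Sigma^{(3)}$ is the Gram matrix, with respect to $\Sigma$, of positive multiples of $f$ and $D_mf+H_mg$.

\smallskip
\emph{Part (a).} Put $x=\log P$ and $\psi(x)=\log(e^x+1/m!)$, and note that $\psi$ is strictly convex. Since $H_m>0$, the matrix $\Sigma^{(3)}$ is singular if and only if $\|F\|_\Sigma=0$ for some linear combination $F$ of $x$ and $\psi(x)$ whose coefficients are not both zero. This holds for $m=2$, where $\Sigma$ has rank one. It also holds for $(m,p)=(3,\frac12)$, where $x$ takes only two values, so that $\psi(x)$ is an affine function of $x$.

In the remaining cases, suppose that such an $F$ exists. By \eqref{eq:form}, $\sum_sF_{k,s}=0$ for each $k$. The variable $\sum_k\sum_{s<m-k}U^s(F_{k,0}+\dots+F_{k,s})$ is a function $\phi$ of $R_{m-1}$, and \eqref{eq:expand} becomes
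\[
F(\pi)=\bbe F(\Pi_1)+\phi(\head_{m-1}\pi)-\phi(\tail_{m-1}\pi),\qquad\pi\in S_m.
\]
Hence $F$ has the same average along every cycle of successive OPs. The cycle averages of the point $(x,\psi(x))$ must therefore lie on one line. Each of the two monotone OPs is a cycle by itself.

Let $p\ne\frac12$ and $m\ge3$, and assume $p>q$ by symmetry. The monotone OPs show that the line meets the graph of $\psi$ at $(m-1)\log q$ and $(m-1)\log p$. Consider the cycle given by the windows of the sequence $\dots,5,6,3,4,1,2,\dots$, which consists of increasing blocks of size two. Any two objects in adjacent blocks form a decreasing tossed pair. These pairs connect all objects of a window, so $d\ge m-1$, and we also have $a\ge1$. Thus $x<(m-1)\log q$ throughout the cycle. By strict convexity, its average lies strictly above the line, a contradiction.

Let $p=\frac12$ and $m\ge4$. Then $x=x_0-j\log2$, where $x_0=-(m-1)\log2$ and $j$ counts the tossed pairs of lag at least two. The line passes through $(x_0,\psi(x_0))$. For $j\ge1$, let $s_j$ be the slope of the chord of $\psi$ between $x_0-j\log2$ and $x_0$, so that $s_1>s_2>\cdots$. For any cycle containing a non-monotone OP, the slope of the line is the mean of the $s_j$ along the cycle, with weights proportional to $j$. The windows of an increasing sequence in which two neighbors are swapped form a cycle with $j\le2$, and $j=1$ occurs. So the slope exceeds $s_2$. Every window of $\dots,2,1,4,3,6,5,\dots$ begins with the OP $2143$ or $1324$, and hence has $j\ge2$. So the slope is at most $s_2$, a contradiction.

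\smallskip
\emph{Part (b).} Theorem~\ref{thm:cov} and the inequality $\log(1+x)\le4x^{1/4}$ give
\[
\|g\|_\Sigma^2\le(m-1)\,\bbe\,g(\Pi_1)^2\le4(m-1)\rho_m,
\]
which is exponentially small by \eqref{eq:rho}. Also, $H_m=O(m)$ and $D_m\to\log2$. It therefore suffices to show that $\|f\|_\Sigma\ge c\,m^{-3/2}$ for some $c>0$, because the angle between $f$ and $D_mf+H_mg$ is then exponentially small. For $I=[a,b]$, let $V_I$ be the indicator that $(a,b)$ is tossed.

Let $p\ne\frac12$. The variable $\xi_I=V_I(\ind{c_{ab}=+}-p)$ is $\cf_I$-measurable and is annihilated by $E_{[a+1,b]}$ and $E_{[a,b-1]}$. So it lies in the range of $Q_I$, and $\bbe\,\xi_I^2=pq\,v_{b-a}$. The product formula gives $pq\,\partial_p\log P(R_m)=\sum_{I\subset[1,m]}\xi_I$, and $\partial_pH_m=\bbe[f(R_m)\,\partial_p\log P(R_m)]$. By \eqref{eq:expand}, \eqref{eq:form} and the Cauchy--Schwarz inequality,
\[
pq\,|\partial_pH_m|=\Big|\sum_{k=2}^m\bbe\Big[\xi_{[1,k]}\sum_sf_{k,s}\Big]\Big|\le\Big(pq\sum_kv_k\Big)^{1/2}\|f\|_\Sigma\le\|f\|_\Sigma.
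\]
Both factors of $H_m=h(p)N_m$ are non-decreasing in $pq$, and $N_m\ge m-1$. Hence $|\partial_pH_m|\ge(m-1)|\log(p/q)|$, which gives the required bound.

Let $p=\frac12$ and $m\ge3$. Then $f(\Pi_1)=\log2\cdot\sum_{I\subset[1,m]}V_I$, so the term $k=m$ of \eqref{eq:form} equals $(\log2)^2\,\bbe(Q_{[1,m]}V_{[1,m]})^2$. Given $\cf_{[2,m-1]}$, the objects $X_1$ and $X_m$ fall independently into the gaps of the middle objects, with probabilities $\alpha_i$ and $\alpha_i'$ for gap $i$. We have $\alpha_i,\alpha_i'\le\frac12$, since the gap determines $c_{12}$ or $c_{m-1,m}$, respectively. As $V_{[1,m]}$ indicates that the two gaps coincide, the four-term formula for $Q_{[1,m]}$ gives
\[
\bbe(Q_{[1,m]}V_{[1,m]})^2=\bbe\Big[\sum_i\alpha_i\alpha_i'(1-\alpha_i-\alpha_i')+\Big(\sum_i\alpha_i\alpha_i'\Big)^2\Big]\ge v_{m-1}^2.
\]
By Theorem~\ref{thm:catalan}, $v_{m-1}$ is of order $m^{-3/2}$. \qed

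\subsection{Proof of Theorem~\ref{thm:rep}}\label{pf:rep}
Let $K\le\infty$ be the number of $t\ge3$ for which $X_t$ lies between $X_1$ and $X_2$. We first compute the distribution of $K$.

\smallskip
\emph{Step 1: Inversion.} Fix $j\ge0$ and let $e_n=\bbp(R_n(2)-R_n(1)=j+1)$. Then $e_n\to\bbp(X_1<X_2,\,K=j)$, so Abel's theorem gives
\begin{equation}\label{eq:abel}
\bbp(X_1<X_2,\,K=j)=\lim_{z\uparrow1}\,(1-z)\sum_{n\ge2}e_nz^n.
\end{equation}
By inversion, $e_n$ is the probability that, for some $i$ and $i'=i+j+1$, the smallest of $X_1,\dots,X_n$ is $X_i$ and the second smallest is $X_{i'}$.

Prescribe the OPs $\lambda$, $\tau$, $\lambda'$ of the objects before $i$, strictly between $i$ and $i'$, and after $i'$. This fixes the OPs of the windows $[1,i]$, $[i,i']$ and $[i',n]$, which use disjoint sets of coins. By \eqref{eq:attach}, these three OPs occur with probability
\[
P(\lambda)q^{r(\lambda)}\cdot P(\tau)p^{\ell(\tau)+1}q^{r(\tau)}\cdot P(\lambda')p^{\ell(\lambda')}.
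\]
The only further requirement is that all objects before $i$ exceed $X_{i'}$.

\smallskip
\emph{Step 2: Merging.} Condition on the three windows, and put $r=r(\lambda)$ and $\ell=\ell(\tau)$. Let $y_1>\dots>y_r$ be the successive minima met when moving left from time $i-1$. Let $x_1>\dots>x_{\ell+1}=X_{i'}$ be those met when moving right from $i+1$ to $i'$. Merge the two lists by repeatedly comparing their first remaining elements and removing the larger one.

When $y_a$ is compared with $x_b$, every object between them in time is either $X_i$, which is smaller than both, or is at least as large as an element already removed, and thus larger than both. So the pair is tossed. Its coin belongs to none of the three windows and has not been used in an earlier comparison. Each comparison therefore removes $x_b$ with probability $p$ and $y_a$ with probability $q$, independently of the previous ones.

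The requirement of Step~1 says that the list of $y$'s is exhausted first. Its conditional probability is $\bbp(B_\ell\ge r)$, where $B_\ell$ counts the minus signs before the $(\ell+1)$th plus sign in a sequence of coins. Note that $\bbe\,s^{B_\ell}=(p/(1-qs))^{\ell+1}$.

\smallskip
\emph{Step 3: Summation.} Summing over $\lambda'$ produces the factor $G_z(p,1)$, so
\[
(1-z)\sum_ne_nz^n=z^{j+2}\sum_{\tau\in S_j}P(\tau)\,p^{\ell(\tau)+1}q^{r(\tau)}\,\Lambda_{\ell(\tau)}(z),
\]
where
\[
\Lambda_\ell(z)=(1-z)\,G_z(p,1)\sum_\lambda P(\lambda)\,z^{|\lambda|}q^{r(\lambda)}\,\bbp\big(B_\ell\ge r(\lambda)\big).
\]
By Lemma~\ref{lem:G}, the coefficient of $y^r$ in $G_z(1,y)$ is $1$ for $r=0$ and $z\,G_z(1,q)(\theta/q)^{r-1}$ for $r\ge1$. Moreover, $(1-z)G_z(p,1)=1/G_z(1,q)=1-\theta/p$. Hence
\[
\Lambda_\ell(z)=1-\frac\theta p+qz\sum_{r\ge1}\theta^{r-1}\,\bbp(B_\ell\ge r)=1-\frac\theta p+qz\,\frac{1-\bbe\,\theta^{B_\ell}}{1-\theta}.
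\]
As $z\uparrow1$, we have $\theta\to\mu$, and $q/(1-\mu)=\mu/p$. So $\Lambda_\ell(z)\to1-(\mu/p)\kappa^{\ell+1}$, where $\kappa=p/(1-q\mu)<1$. Insert this into \eqref{eq:abel}, multiply by $w^j/p$ with $0\le w<1$, and sum over $j$. By \eqref{eq:G2},
\begin{equation}\label{eq:K}
\begin{split}
\sum_{j\ge0}\bbp(K=j\mid X_1<X_2)\,w^j&=G_w(p,q)-\frac{\mu\kappa}p\,G_w(p\kappa,q)\\
&=\frac1{1-\theta(w)}-\frac\mu{1-q\mu-p\,\theta(w)}.
\end{split}
\end{equation}
As $w\uparrow1$, the right side tends to $\frac1{1-\mu}-\frac\mu{1-\mu}=1$. So $K$ is almost surely finite given $X_1<X_2$. Interchanging $p$ and $q$ covers the case $X_1>X_2$.

Let $K'$ be the number of $t\le0$ for which $X_t$ lies between $X_1$ and $X_2$. Given the order of $X_1$ and $X_2$, the variable $K'$ is independent of $K$ by Lemma~\ref{lem:basic}(b), and it has the same distribution by the half-turn symmetry.

\smallskip
\emph{Part (a).} By stationarity, almost surely only finitely many objects lie between $X_t$ and $X_{t+1}$, for every $t$. Hence only finitely many lie between any two objects. There is no smallest or largest object, because each $t\in\bbz$ would be its time with the same probability. The order is therefore isomorphic to $\bbz$, and the isomorphism is unique once $Y_0=0$. The increments of $Y$ are a shift-equivariant function of the i.i.d.\ sequence $\big((c_{t,t+k})_{k\ge1}\big)_{t\in\bbz}$, so they are stationary and ergodic.

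For the inverse, let $J$ be uniform on $[1,n]$ and independent of the coins. Put $Y^{(n)}_t=R_n(J+t)-R_n(J)$ for $t\in[1-J,n-J]$. The rank $R_n(J)$ is uniform and independent of $R_n$. So $(R_n^{-1},R_n(J))$ has the same distribution as $(R_n,J)$, which means that the inverse of $Y^{(n)}$ is distributed as $Y^{(n)}$. By stationarity, we may realize $Y^{(n)}$ as the ranks relative to $X_0$ within the window $[1-J,n-J]$. This window contains any fixed finite set with probability tending to one. As the order is isomorphic to $\bbz$, the map $Y^{(n)}$ and its inverse then agree with $Y$ and its inverse on any fixed finite set, with probability tending to one. So $Y$ and its inverse have the same distribution.

\smallskip
\emph{Part (b).} We have $|Y_2-Y_1|=1+K+K'$, so \eqref{eq:K} gives \eqref{eq:step}. If $p\ne\frac12$, then $4pq<1$, and the right side of \eqref{eq:step} is analytic at every real $w$ with $0\le w\le1$. A power series with non-negative coefficients is singular at its radius of convergence, so this radius exceeds one. If $p=\frac12$, substituting $\theta(w)=(1-\sqrt{1-w})/2$ gives the stated formula. It implies $\sum_k\bbp(|\Delta|>k)w^k\sim3(1-w)^{-1/2}$ as $w\uparrow1$. The tail asymptotics follow from the Tauberian theorem for power series with monotone coefficients \citep[Section~XIII.5, Theorem~5]{Feller}.

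\smallskip
\emph{Part (c).} We use a standard recurrence argument, compare \citet{Atkinson}. Let $(Z_t)_{t\in\bbz}$ be real-valued with the GCT order. By (a), each $Z_t$ has a next larger value. Let $\gamma_t>0$ be the minimum of $1$ and the distance to that value. The real intervals $(Z_t,Z_t+\gamma_t)$ are disjoint, so $\sum_t\gamma_t\ind{|Z_t|\le M}\le2M+1$ for every $M$. If $Z$ were stationary, all summands would have the same mean, which is positive for large $M$. This is impossible.

Now let $p=\frac12$, and suppose that the increments are stationary and integrable. By the ergodic theorem, $Z_n/n$ converges almost surely to a finite limit $\zeta$. The range of $Z_1,\dots,Z_n$, divided by $n$, then converges to $|\zeta|$. This range is at least $\gamma_1+\dots+\gamma_n-1$, and $(\gamma_t)$ is stationary and positive. A second application of the ergodic theorem gives $\zeta\ne0$ almost surely. Consequently, $Y_n\to+\infty$ or $Y_n\to-\infty$ almost surely. These two events are disjoint, shift-invariant and, by symmetry, equally likely. By the ergodicity in (a), both have probability zero, a contradiction. \qed

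\subsection{Proof of Corollary~\ref{cor:test}}\label{pf:test}
Choose an orthonormal basis $(e_{k,b})_{b\le\nu_k}$ of each $W_k$, and put $\zeta_{k,b}=n^{-1/2}\sum_{t=0}^{n-1}U^te_{k,b}$. By the central limit theorem for $\hat\bfp$ and by \eqref{eq:form}, the $\zeta_{k,b}$ with $k\le m$ converge jointly to independent standard normal variables. Parseval's identity for the expansion \eqref{eq:expand} gives
\[
T_m=\sum_{k,b}\sum_{s=0}^{m-k}\Big(n^{-1/2}\sum_{t=0}^{n-1}U^{t+s}e_{k,b}\Big)^2=\sum_{k,b}(m-k+1)\,\zeta_{k,b}^2+o_{\bbp}(1),
\]
because shifting the inner sum by $s$ changes only a bounded number of bounded terms. Likewise, $T_{m-1}=\sum_{k,b}(m-k)\,\zeta_{k,b}^2+o_{\bbp}(1)$. Both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:delay}}\label{pf:delay}
By inversion, $\sum_{t=1}^n\bbp(X_t<X_0)=\bbe\,R_{n+1}(1)-1$ is the mean number of objects that precede the minimum in a window of length $n+1$. Here inversion takes the place of Sparre Andersen's equivalence principle for random walks. We split at the minimum as in Lemma~\ref{lem:G}, multiply by $z^n$ and sum over $n$. This gives
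\[
\frac1{1-z}\sum_{t\ge1}\bbp(X_t<X_0)\,z^t=G_z(p,1)\cdot z\,\partial_zG_z(1,q).
\]
By \eqref{eq:G2}, it follows that $\sum_{t\ge1}\bbp(X_t<X_0)\,z^t/t=-\log(1-\theta/p)$. Since $\theta=pqz/(1-\theta)$, Lagrange inversion yields
\[
\bbp(X_t<X_0)=(pq)^t\,[y^{t-1}]\,\frac{(1-y)^{-t}}{p-y}=\sum_{j=0}^{t-1}\binom{t+j-1}j\,q^tp^j,
\]
where $[y^{t-1}]$ extracts the coefficient of $y^{t-1}$. This is the probability that $t$ failures occur before $t$ successes, that is, that at least $t$ of the first $2t-1$ trials fail. \qed

\end{document}
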